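\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Eq}[1]{Eq.~[\ref{#1}]}

\title{Greedy minimax entropy competes with every unfrustrated network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax entropy principle asks for the few correlations that carry the most information about a large population. Once loops are allowed, the search is done greedily, with little control over what is missed. Here we prove that greedy selection competes with every Ising model that has no frustrated loop, whatever its topology, external fields or temperature. For any binary data with mean activities in $[p,1-p]$, the first $m$ correlations selected capture at least a fraction $m/(m+CM\log^2(8/p))$ of the information in any unfrustrated model with $M$ interactions, where $C$ is an absolute constant. With no dependence on $p$, selecting $O(\varepsilon^{-1}\log^4(2/\varepsilon))$ correlations per neuron comes within $\varepsilon$ nats per neuron of every unfrustrated model, even an all-to-all one. This rate is optimal up to the logarithm. Both statements fail by polynomial factors against frustrated models. The proofs rest on new inequalities that limit the interactions of a ferromagnet in arbitrary fields. The guarantees count correlations: they assume that each maximum entropy model is fitted exactly, and do not bound the time needed to fit it.
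\end{abstract}

\section*{Introduction}

Maximum entropy models turn measured correlations into a distribution over the collective states of a neural population \cite{jaynes,schneidman}. A recording of $10^4$ neurons offers about $5\times10^7$ pairwise correlations, so one must choose among them. The minimax entropy principle selects the correlations whose maximum entropy model has the lowest entropy \cite{zhu}. Among trees, the best choice can be found exactly \cite{chowliu,lynn}. Carcamo and Lynn extended this program to series-parallel networks, which contain loops, and searched among them greedily \cite{carcamo}. In mouse visual cortex, two correlations per neuron removed about $11\%$ of the independent entropy. Almost all of the selected interactions were positive, and the authors observed numerically that a triplet can be synergistic only if it is frustrated. Their work raises two questions. Can a greedy search miss a much better network? And how many correlations does a large population need?

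Existing theory answers these questions only in part. Maximum likelihood over networks of bounded treewidth is NP-hard beyond trees, and the approximation ratio of Karger and Srebro deteriorates rapidly with the width \cite{srebro,karger}. For unrestricted topologies, the standard method adds one feature at a time \cite{zhu,dellapietra}, with no general guarantee of optimality \cite{review}. Analyses of such methods depend on the total strength of the unknown interactions \cite{dudik,shalev} or on restricted condition numbers of the likelihood \cite{elenberg}. Neither is bounded uniformly in degree and temperature. Greedy structure recovery assumes that the data come from a model with bounded degree and bounded interactions \cite{bresler}. On the second question, the energy of a ferromagnet without fields is a cut function, which can be preserved to relative accuracy $\varepsilon$ with $O(N/\varepsilon^2)$ interactions \cite{bss}; see also \cite{feng}. Neurons, however, are strongly and unevenly biased by their fields.

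Here we answer both questions when the competing model is unfrustrated. The data are arbitrary, and the competitor may have any number of loops. First, for mean activities bounded away from zero and one, unrestricted greedy selection captures a constant fraction of the competitor's information with the same number of correlations. It captures a fraction $1-\varepsilon$ with $O(1/\varepsilon)$ times as many. Second, up to logarithms, $1/\varepsilon$ correlations per neuron suffice to come within $\varepsilon$ nats per neuron of any unfrustrated model, and this many can be necessary. Finally, we show that frustration destroys both guarantees.

\section*{Minimax Entropy Principle}

Let $P$ be the experimental distribution of $x\in\{0,1\}^N$, with means $\mu_i=\langle x_i\rangle_P$. We discard neurons that never change state, so $0<\mu_i<1$. Logarithms are natural, sums over $(ij)$ run over unordered pairs, and $C$ denotes an absolute constant that may change from line to line.

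For a network $G$, let $P_G$ be the distribution of largest entropy that matches all of the means and the correlations $\langle x_ix_j\rangle_P$ for $(ij)\in G$. Its entropy is $S_G$. The empty network gives the independent model $P_\ind$, and the information in $G$ is $I_G=S_\ind-S_G$. The minimax entropy problem is to maximize $I_G$ with a given number of edges.

We compare networks with Ising models
\begin{equation}
R(x)=\frac1Z\exp\Big(\sum_i h_ix_i+\sum_{(ij)}J_{ij}x_ix_j\Big).
\end{equation}
The information that $R$ captures about the data is its gain in log-likelihood,
\begin{equation}
\mathcal I(R)=\Big\langle\log\frac{R(x)}{P_\ind(x)}\Big\rangle_P .
\end{equation}
For $R=P_G$ this equals $I_G$. We call $R$ \emph{unfrustrated} if every loop of nonzero interactions contains an even number of negative ones. Equivalently, relabeling $x_i\to1-x_i$ for some neurons makes every $J_{ij}\ge0$. All ferromagnets and all trees are unfrustrated. The fields $h_i$ are never restricted.

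\section*{Greedy Algorithm}

We study the unrestricted greedy algorithm \cite{zhu,dellapietra,review}:
\begin{enumerate}
\item Start from the empty network $G_0$.
\item Form $G_{m+1}$ by adding to $G_m$ the pair that lowers the entropy the most.
\item If all pairs have been used, leave the network unchanged.
\end{enumerate}
Ties are broken arbitrarily. Unlike the growth rule of \cite{carcamo}, this procedure is not confined to series-parallel networks. It places no constraint on the signs of its own interactions.

All of our results also hold for a cheaper version of step 2, which needs one fit per step and no entropies. Let $Q=P_{G_m}$ be the current model, and let $P_{ij}$ and $Q_{ij}$ be the distributions of $(x_i,x_j)$. Add the unused pair that the model predicts worst, that is, the one with the largest score
\begin{equation}
g_{ij}=\KL(P_{ij}\|Q_{ij}).
\label{eq:score}
\end{equation}

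\section*{Competing with Networks with Loops}

A greedy search fails when many correlations are informative together although none is informative alone. Our first result says that an unfrustrated model cannot hide much of its information in this way.

\begin{theorem}\label{thm:ratio}
Let $P$ be any distribution with means in $[p,1-p]$, and let $L=\log(8/p)$. For every $m,M\ge1$ and every unfrustrated Ising model $R$ with at most $M$ nonzero interactions,
\begin{equation}
I_{G_m}\ \ge\ \frac{m}{m+CL^2M}\;\mathcal I(R).
\end{equation}
\end{theorem}

Suppose, for example, that the globally optimal network with $M$ edges has an unfrustrated maximum entropy model. Then $M$ greedy steps solve the minimax entropy problem within a factor $O(L^2)$, and $O(L^2M/\varepsilon)$ steps capture a fraction $1-\varepsilon$ of the optimum. A single run achieves this for all such $M$ at once.

The bound does not involve $N$, the degrees, the treewidth or the strength of the interactions. It therefore holds at critical points and in ordered phases. Because it is multiplicative, it also applies when each correlation carries very little information. For the empirical distribution of $T$ samples one can take $p=1/T$, so that $L=\log(8T)$.

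\section*{Compressing Large Populations}

We now allow the competitor to use all $N(N-1)/2$ interactions.

\begin{theorem}\label{thm:compress}
Let $P$ be any distribution, $R$ any unfrustrated Ising model, and $0<\varepsilon\le1$. Then
\begin{equation}
I_{G_m}\ \ge\ \mathcal I(R)-\varepsilon N
\qquad\text{whenever}\qquad
m\ \ge\ C\,\frac N\varepsilon\,\log^4\frac2\varepsilon .
\end{equation}
Conversely, let $n\ge2$ divide $N$ and let $\varepsilon=1/(1024n)$. There are data and a ferromagnet $R$ such that every network with $I_G\ge\mathcal I(R)-\varepsilon N$ has at least $2^{-18}N/\varepsilon$ edges.
\end{theorem}

In particular, suppose that the all-to-all pairwise model is unfrustrated and has entropy $S_{\mathrm{pair}}$. With $d\ge2$ correlations per neuron, the greedy network satisfies
\begin{equation}
0\ \le\ \frac{S_{G_{dN}}-S_{\mathrm{pair}}}{N}\ \le\ C\,\frac{\log^4d}{d}.
\end{equation}
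The number of correlations per neuron needed for a given accuracy does not grow with the population.

\section*{Structure of Unfrustrated Models}

Both guarantees follow from limits on the interactions of a ferromagnet. For each pair, consider the four probabilities of $(x_i,x_j)$ under $R$. Let $a_{ij}$ be the smaller of the two discordant probabilities (states $10$ and $01$), and let $b_{ij}$ be the smaller of the two concordant ones (states $00$ and $11$). Write $\TC(R)=\sum_iS(x_i)-S(R)$ for the total correlation of $R$.

\begin{theorem}\label{thm:structure}
Let $R$ be an Ising model on $N$ neurons with all $J_{ij}\ge0$ and arbitrary fields. Let its means lie in $[p,1-p]$, and let $L=\log(8/p)$. Then
\begin{align}
\sum_{(ij)}J_{ij}\,\frac{a_{ij}}{a_{ij}+b_{ij}}&\ \le\ NL,\label{eq:sumrule}\\
\sum_{(ij):\ \tau\le a_{ij}\le2\tau}J_{ij}&\ \le\ CN\,\frac{\log(1/\tau)}{\sqrt\tau}\qquad(0<\tau\le\tfrac14),\label{eq:rare}\\
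\sum_{(ij)}J_{ij}^2\,\min(a_{ij},b_{ij})&\ \le\ CL^2\,\TC(R).\label{eq:square}
\end{align}
\end{theorem}

The idea behind the first two bounds is that a ferromagnet can lower its energy by moving activity between samples so that neurons fire together. In equilibrium, this cannot gain more energy than it costs in entropy. \Eq{eq:rare}, which does not involve $p$, is the hardest of the three. To prove it we remove rare disagreements at a very small cost in entropy, alternating a version of the Kleitman--Winston container algorithm \cite{kw} with a sorting operation. \Eq{eq:square} says that interactions of one sign cannot cancel, and so must appear in the total correlation.

The interaction $J_{ij}$ is also the rate at which the maximum entropy falls as $\langle x_ix_j\rangle$ grows. Theorem~\ref{thm:structure} therefore bounds the entropy that remains to be removed in terms of the scores $g_{ij}$ (see Materials and Methods). When the current model is $P_\ind$, a bound of this kind follows from Ruozzi's theorem on the Bethe approximation \cite{ruozzi}: if $P_G$ is unfrustrated, $I_G$ is at most the sum of the mutual informations on its edges. The analysis of the greedy algorithm needs a bound that holds for every current model.

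\section*{Effects of Frustration}

Neither guarantee extends to all Ising models, even when every mean equals $1/2$.

\begin{proposition}\label{prop:frustration}
(a) For all $n,m\ge1$ there are data with all means $1/2$, and an Ising model $R$ of treewidth two with $2n+1$ interactions, such that $\mathcal I(R)\ge n/(32\sqrt m)$ but $I_{G_m}<1$.

(b) Let $n$ be a power of two and $N=2n$. There are data with all means $1/2$, and an Ising model $R$, such that $\mathcal I(R)\ge n/512$ but every network has $I_G\le|G|/(16\sqrt n)$.
\end{proposition}

In (a), the greedy algorithm loses a factor of order $\sqrt M$ at $m=M=2n+1$. The competitor is a set of frustrated triangles sharing one edge. In (b), any method needs at least of order $N^{3/2}$ correlations to capture half of the information.

Weak frustration is harmless. Deleting interactions of total magnitude $F$ changes every $\log R(x)$ by at most $F$. If such a deletion makes $R$ unfrustrated, both guarantees hold with $\mathcal I(R)-F$ in place of $\mathcal I(R)$.

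\section*{Discussion}

Loops make a model difficult to solve, but only frustrated loops can hide most of its information from a greedy search, up to the factor $L^2$. Likewise, only frustrated models can need more than a bounded number of correlations per neuron at fixed accuracy. This extends the link between synergy and frustration, seen for triplets in \cite{carcamo}, to networks of any size. It also affects how sparse models should be read. Every ferromagnet has an accurate sparse description, so finding one in data does not show that the underlying interactions are sparse.

Our constants are large, and the bounds are not numerically informative at two correlations per neuron. Information is measured on the distribution $P$ given to the algorithm, so sampling error is a separate matter. Fitting $P_G$ on a general network remains a hard computational problem. We do not know whether the dependence on $p$ in Theorem~\ref{thm:ratio}, or the logarithm in Theorem~\ref{thm:compress}, is necessary.

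\section*{Materials and Methods}

\subsection*{Standard Facts}

A function $f$ of binary variables is \emph{supermodular} if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$. Linear functions and products $x_ix_j$ are supermodular. We use three classical results.
\begin{enumerate}
\item[(F1)] If $F(x,c)$ is supermodular, then $\log\sum_xe^{F(x,c)}$ is supermodular in $c$ \cite{ad,karlin}.
\item[(F2)] If $\log\pi$ is supermodular, then any two nondecreasing functions have nonnegative covariance under $\pi$ \cite{fkg}.
\item[(F3)] Among random binary vectors with means $\alpha_k$, the average of any supermodular function is maximized by $c_k=\one[V\le\alpha_k]$, with $V$ uniform on $[0,1]$ \cite{lovasz}.
\end{enumerate}
For two distributions, set $H^2=\sum(\sqrt\pi-\sqrt{\pi'})^2$ and $\chi=\sum(\pi-\pi')^2/(\pi+\pi')$, with $0/0=0$. Then
\begin{equation}
\chi\le2H^2\le2\KL(\pi\|\pi').
\label{eq:div}
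\end{equation}
We write $\eta(y)$ for the binary entropy. Since $\max_y[\eta(y)+y\log\tau]=\log(1+\tau)$,
\begin{equation}
\eta(y)\le y\log(1/\tau)+\tau .
\label{eq:eta}
\end{equation}

Given $J\ge0$, call a strictly positive distribution $R$ \emph{$J$-attractive} if $\log R(x)-\sum_{(ij)}J_{ij}x_ix_j$ is supermodular. Ferromagnets have this property, and it is preserved by flipping all neurons. By (F1), the marginal on any subset is $J$-attractive for the interactions inside that subset. We prove Theorem~\ref{thm:structure} for all $J$-attractive distributions. Throughout that proof, $\mu_i$ denotes the mean under $R$.

If $\mu_i\le\mu_j$, then
\begin{equation}
a_{ij}=R(x_i=1,x_j=0),\qquad a_{ij}+b_{ij}=\min(\mu_i,1-\mu_j).
\label{eq:ab}
\end{equation}
By (F2), $a_{ij}\le\mu_i(1-\mu_j)\le1/4$. The pair marginal is $J$-attractive, so $e^{J_{ij}}a_{ij}^2\le R_{ij}(00)R_{ij}(11)\le1$. Hence
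\begin{equation}
J_{ij}\le2\log(1/a_{ij}).
\label{eq:Jmax}
\end{equation}

\subsection*{Sum Rule}

We prove \Eq{eq:sumrule}. Order the neurons so that $\mu_1\ge\dots\ge\mu_N$, and let $f=\log R$. Let $x^k=(x_1,\dots,x_k,0,\dots,0)$, and let $1^k$ be the vector with ones in exactly the first $k$ places. When $x_k=1$, $J$-attractiveness gives
\[
\sum_{j<k}J_{jk}(1-x_j)\le\big[f(1^k)-f(1^{k-1})\big]-\big[f(x^k)-f(x^{k-1})\big].
\]
The last bracket vanishes when $x_k=0$. Put $F_k=\langle f(x^k)\rangle_R$. Averaging given $x_k=1$ and summing over $k$,
\begin{equation}
\sum_k\sum_{j<k}\frac{J_{jk}a_{jk}}{\mu_k}\le f(1^N)-f(0)-\sum_k\frac{F_k-F_{k-1}}{\mu_k}.
\label{eq:tele}
\end{equation}
Write $F_k=-S(x_1,\dots,x_k)-D_k$. Then $D_k\ge0$, because $R(x^k)$ is at most the marginal probability of $(x_1,\dots,x_k)$. Also $D_N=0$ and $D_0=-f(0)$. Since $1/\mu_k$ is nondecreasing, summation by parts gives
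\[
\sum_k\frac{D_k-D_{k-1}}{\mu_k}\le-\frac{D_0}{\mu_1}\le f(0).
\]
As $f(1^N)\le0$, the right side of \Eq{eq:tele} is at most $\sum_kS(x_k|x_1,\dots,x_{k-1})/\mu_k\le\sum_k\eta(\mu_k)/\mu_k$.

Apply the same bound after flipping all neurons, and add the two. By \Eq{eq:ab},
\[
\sum_{(ij)}\frac{J_{ij}a_{ij}}{a_{ij}+b_{ij}}\le\sum_k\frac{\eta(\mu_k)}{\mu_k(1-\mu_k)}.
\]
The summand is symmetric under $\mu\to1-\mu$. For $\mu\le1/2$ it equals
\[
\log\frac1\mu+\frac{\mu\log(1/\mu)}{1-\mu}+\frac{-\log(1-\mu)}{\mu}\le\log\frac1\mu+\log2+2\log2,
\]
because the last two terms increase with $\mu$. This is at most $L$. \qed

\subsection*{Sorting}

The next lemma makes auxiliary variables perfectly nested without losing conditional entropy. It is an entropic form of the four functions theorem; see \cite{grst} for a related statement about two distributions.

\begin{lemma}\label{lem:sort}
Let $x$ and $c$ be jointly distributed binary vectors. Let $V$ be uniform on $[0,1]$ and $c'_k=\one[V\le\langle c_k\rangle]$. There is a random vector $x'$ such that $S(x'|V)\ge S(x|c)$ and $\langle F(x',c')\rangle\ge\langle F(x,c)\rangle$ for every supermodular $F$.
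\end{lemma}

\begin{proof}
Draw $x'$ from a kernel $K(x'|c')$, so that $S(x'|V)=S(x'|c')$. Define
\[
\Gamma(K,F)=\langle F(x',c')\rangle+S(x'|c')-\langle F(x,c)\rangle-S(x|c).
\]
For supermodular $F$, let $\Psi(c)=\log\sum_xe^{F(x,c)}$. The Gibbs variational principle, (F1) and (F3) give
\[
\langle F(x,c)\rangle+S(x|c)\le\langle\Psi(c)\rangle\le\langle\Psi(c')\rangle=\max_K\big[\langle F(x',c')\rangle+S(x'|c')\big].
\]
Thus $\inf_F\max_K\Gamma\ge0$. The function $\Gamma$ is continuous and concave on the compact convex set of kernels, and affine on the convex cone of supermodular functions. By the minimax theorem \cite{sion}, a single kernel has $\Gamma\ge0$ for all $F$. Taking $F=0$ gives the entropy bound. Replacing $F$ by $tF$ and letting $t\to\infty$ gives the other bound.
\end{proof}

\subsection*{Rarely Discordant Pairs}

We prove \Eq{eq:rare}. Let $\ell=\log(1/\tau)>1$. Orient each pair with $\tau\le a_{ij}\le2\tau$ from the smaller mean to the larger, breaking ties arbitrarily. Divide the neurons into \emph{tails} and \emph{heads}, and let $E$ be the set of these pairs that point from a tail to a head. A random division shows that we can make $W=\sum_EJ_{ij}$ at least a quarter of the sum in \Eq{eq:rare}. We assume $W>0$. In this subsection, $i$ denotes a tail and $j$ a head.

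A \emph{state} consists of a threshold $\alpha_k\in[0,1]$ for each neuron and a random pair $(x,V)$. We require that $V$ be uniform on $[0,1]$ and that $\langle f(x)\rangle\ge\langle f\rangle_R$ for every supermodular $f$. In particular, $x$ has means $\mu_k$, and $\Pr(x_i=1,x_j=0)\le2\tau$ on $E$. We define
\begin{align*}
\text{cost}&=S(R)-S(x|V),\\
\text{error}&=\sum_i\Pr(x_i=1,V>\alpha_i)+\sum_j\Pr(x_j=0,V\le\alpha_j),
\end{align*}
and we call $\max(\alpha_i-\alpha_j,0)$ the \emph{overlap} of $(ij)$. If the error is zero, then $\Pr(x_i=1,x_j=0)$ is at most the overlap. Our aim is a cheap state with zero error and small overlaps.

Given a state and any binary vector $c$ jointly distributed with $x$, Lemma~\ref{lem:sort} produces a new state. We call this \emph{sorting along $c$}. The new thresholds are $\langle c_k\rangle$, and the new cost is at most $S(R)-S(x|c)$. The new error is at most $\sum_i\Pr(x_i>c_i)+\sum_j\Pr(x_j<c_j)$, since $-x_i(1-c_i)$ and $-c_j(1-x_j)$ are supermodular.

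\medskip\noindent\emph{Step 1: halving the overlaps.}
Start with $x\sim R$ independent of $V$, with $\alpha_i=1$ and $\alpha_j=0$, and with $E_0=E$. The cost and error are zero. At the start of round $t=0,1,\dots$, every pair in $E_t$ has overlap at most $\lambda=2^{-t}$. Set
\[
r=2^{-t/3},\qquad\theta=\frac{rW}{20N},\qquad\gamma=\frac1{160\ell}.
\]
The values of $r$ sum to less than $5$. Give each pair in $E_t$ a coin that succeeds with probability $\gamma rJ_{ij}$, independently of everything else. This probability is at most one by \Eq{eq:Jmax}.

Initialize $c_k=\one[V\le\alpha_k]$, and call a pair in $E_t$ \emph{open} while $c_i=1$ and $c_j=0$. Visit the tails in a fixed order. If the open pairs at $i$ have total interaction at most $\theta$, do nothing. Otherwise:
\begin{enumerate}
\item If $x_i=1$, put $i$ in a set $U$, and set $c_j=1$ for every open pair $(ij)$ whose coin succeeds.
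\item Whatever the value of $x_i$, set $c_i=0$.
\end{enumerate}
After visiting all tails, sort along $c$. We now bound the effects of this round.

A pair that is not open never becomes open. A pair is initially open only if $\alpha_j<V\le\alpha_i$. This confines $V$ to $(\alpha_i-\lambda,\alpha_i]$ and to $(\alpha_j,\alpha_j+\lambda]$. So each neuron belongs to an initially open pair with probability at most $\lambda$.

At the end, the open pairs at each tail have total interaction at most $\theta$. The new overlap of $(ij)$ is at most $\Pr(c_i=1,c_j=0)$. Therefore the new overlaps, weighted by $J_{ij}$, sum to at most $\theta\lambda N$ over $E_t$. Form $E_{t+1}$ by discarding the pairs whose new overlap exceeds $\lambda/2$. Their total interaction is at most $2\theta N=rW/10$.

Whether $i$ enters $U$ is decided before its own coins are examined. When it does enter, the expected number of heads that it switches exceeds $\gamma r\theta$. A head is switched at most once, and only if it belongs to an initially open pair. Hence
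\[
\langle|U|\rangle\le\frac{\lambda N}{\gamma r\theta}=\frac{20rN^2}{\gamma W}.
\]
The whole run can be reconstructed from $V$, the coins and $U$. So $S(x|c)\ge S(x|V)-S(U)$, and by \Eq{eq:eta} the cost grows by at most $\ell\langle|U|\rangle+\tau N$.

The error of the tails grows by at most $\langle|U|\rangle$. A new error at a head requires $x_i=1$, $x_j=0$ and a successful coin on some pair. So the error of the heads grows by at most $2\gamma r\tau W$.

Stop after $\lceil\log_2(2/\tau)\rceil\le3\ell$ rounds. The surviving set $E'$ has total interaction at least $W/2$ and overlaps at most $\tau/2$. With $\Phi=100N^2/(\gamma W)$,
\begin{equation}
\text{cost}\le\ell\Phi+3\ell\tau N,\qquad\text{error}\le\Phi+10\gamma\tau W.
\label{eq:rounds}
\end{equation}

\medskip\noindent\emph{Step 2: removing the error.}
We first describe an operation that we call \emph{cleaning}. Consider a tail with error $y=\Pr(x_i=1,V>\alpha_i)$. The variable $x_i\vee\one[V\le\alpha_i]$ has mean $\alpha_i+y\ge\max(\alpha_i,\mu_i)$. Turn it off on a random part of the event $x_i=0$, to obtain $c_i\ge x_i$ with mean exactly $\max(\alpha_i,\mu_i)$. Then $c_i$ differs from $\one[V\le\alpha_i]$ with probability at most $2y$. In the same way, construct $c_j\le x_j$ with mean $\min(\alpha_j,\mu_j)$ for each head. Sorting along $c$ gives zero error. Since $S(x|c)\ge S(x|V)-S(c|V)$, \Eq{eq:eta} shows that the cost grows by at most $2\ell\cdot\text{error}+\tau N$.

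Clean the state from Step 1. Call a neuron \emph{frozen} if now $\alpha_k=\mu_k$. Because the error is zero, a frozen neuron satisfies $x_k=\one[V\le\mu_k]$ almost surely. Other neurons have kept their thresholds, so pairs in $E'$ with no frozen end still have overlap at most $\tau/2$.

If $(ij)\in E'$ has a frozen tail, then $\Pr(x_j=0,V\le\mu_i)\le2\tau$. For each head $j$, raise $\alpha_j$ to the largest such $\mu_i$, if that exceeds $\alpha_j$. Similarly, lower each $\alpha_i$ to the smallest mean of a frozen head joined to $i$ in $E'$, if that is below $\alpha_i$. Since $\mu_i\le\mu_j$ on $E'$, we still have $\alpha_i\ge\mu_i$ and $\alpha_j\le\mu_j$. Every pair in $E'$ now has overlap at most $\tau/2$, and the error is at most $2\tau N$.

Clean once more, which leaves the thresholds unchanged. The final state has $\Pr(x_i=1,x_j=0)\le\tau/2$ on $E'$. Adding both cleanings to \Eq{eq:rounds},
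\begin{equation}
\text{cost}\le3\ell\Phi+20\gamma\ell\tau W+9\ell\tau N=\frac{48000\,\ell^2N^2}{W}+\frac{\tau W}{8}+9\ell\tau N.
\label{eq:cost}
\end{equation}

\medskip\noindent\emph{Step 3: comparing energy and entropy.}
The function $\log R(x)+\sum_{E'}J_{ij}x_i(1-x_j)$ is supermodular. In the final state, therefore,
\[
\langle\log R(x)\rangle\ge-S(R)+\sum_{E'}J_{ij}(a_{ij}-\tau/2)\ge-S(R)+\frac{\tau W}4 .
\]
Gibbs' inequality gives $\langle\log R(x)\rangle\le-S(x)\le-S(x|V)$, so the cost is at least $\tau W/4$. With \Eq{eq:cost},
\[
\frac{\tau W}8\le\frac{48000\,\ell^2N^2}{W}+9\ell\tau N,
\]
which forces $W\le C\ell N/\sqrt\tau$. \qed

\subsection*{Interactions and Total Correlation}

We prove \Eq{eq:square}. Let $v_{ij}=\min(a_{ij},b_{ij})$, the smallest of the four pair probabilities. Let $w_{ij}=J_{ij}a_{ij}/(a_{ij}+b_{ij})\le J_{ij}$, and set $\Lambda=20L$.

\medskip\noindent\emph{Interactions larger than $\Lambda$.}
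Suppose these pairs touch $n$ neurons. By \Eq{eq:Jmax}, each has $a_{ij}\le e^{-10L}\le p^2/2$. Taking $\mu_i\le\mu_j$, its covariance is $\mu_i(1-\mu_j)-a_{ij}\ge p^2/2$. By Pinsker's inequality, its mutual information is at least $2p^4$. A spanning forest of these pairs has at least $n/2$ edges, so the chain rule gives $\TC(R)\ge p^4n$.

Now apply \Eq{eq:rare} to the marginal on these $n$ neurons, and use \Eq{eq:Jmax} again:
\[
\sum_{J_{ij}>\Lambda}J_{ij}^2a_{ij}\le Cn\sum_{\tau=2^{-k}\le e^{-10L}}\sqrt\tau\,\log^2\frac1\tau\le Cne^{-4L}\le C\,\TC(R).
\]

\medskip\noindent\emph{The remaining interactions.}
By \Eq{eq:sumrule} applied to marginals, every nonempty subset contains a neuron whose total weight $w$ within that subset is at most $2L$. Placing such neurons last, one at a time, gives an order in which
\begin{equation}
\sum_{j<i}w_{ij}\le2L\quad\text{for every }i.
\label{eq:order}
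\end{equation}
Let $I_i$ be the mutual information between $x_i$ and the earlier neurons, so that $\TC(R)=\sum_iI_i$. It suffices to show that
\begin{equation}
\sum_{j<i:\ J_{ij}\le\Lambda}J_{ij}^2v_{ij}\le C\Lambda L\,I_i .
\label{eq:star}
\end{equation}

Fix $i$. Flipping all neurons if necessary, assume $\mu=\mu_i\le1/2$. Let $\pi_0$ and $\pi_1$ be the distributions of the earlier neurons given $x_i=0$ and $x_i=1$. Both have supermodular logarithms. With $\phi=\log(\pi_1/\pi_0)$, the function $\phi-\sum_{j<i}J_{ij}x_j$ is nondecreasing. Let $H^2$ and $\chi$ be the divergences between $\pi_0$ and $\pi_1$, and let $\bar\pi=\mu\pi_1+(1-\mu)\pi_0$. By \Eq{eq:div} and the triangle inequality for the Hellinger distance,
\begin{equation}
I_i=\mu\KL(\pi_1\|\bar\pi)+(1-\mu)\KL(\pi_0\|\bar\pi)\ge\frac{\mu H^2}2\ge\frac{\mu\chi}4 .
\label{eq:Ii}
\end{equation}
Let $q_j^0\le q_j^1$ be the means of $x_j$ under $\pi_0$ and $\pi_1$. Both $q_j^1$ and $1-q_j^1$ are at least $v_{ij}/\mu$. Put an index $j$ from \Eq{eq:star} in the set $A$ if $q_j^0\ge v_{ij}/(2\mu)$, and in the set $B$ otherwise.

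\medskip\noindent\emph{The set $A$.}
Let $X=\sum_AJ_{ij}^2v_{ij}/\mu$. Since $v_{ij}\le a_{ij}$ and $a_{ij}+b_{ij}\le\mu$, \Eq{eq:order} gives $X\le2\Lambda L$.

For $0\le s\le1$, let $\psi(s)=\log\sum\pi_0^{1-s}\pi_1^s$ and $\pi_s=e^{-\psi(s)}\pi_0^{1-s}\pi_1^s$. Each $\pi_s$ satisfies (F2). The mean of $x_j$ under $\pi_s$ therefore increases from $q_j^0$ to $q_j^1$, so its variance is at least $v_{ij}/(4\mu)$ for $j\in A$. Again by (F2),
\[
\psi''(s)=\Var_{\pi_s}\phi\ge\sum_AJ_{ij}^2\,\Var_{\pi_s}x_j\ge X/4 .
\]
As $\psi(0)=\psi(1)=0$, we get $\psi(1/2)\le-X/32$. Thus $H^2=2-2e^{\psi(1/2)}\ge2X/(32+X)$. With \Eq{eq:Ii},
\[
\sum_AJ_{ij}^2v_{ij}=\mu X\le(32+2\Lambda L)\,I_i .
\]

\medskip\noindent\emph{The set $B$.}
Let $Y=\sum_Bw_{ij}x_j$, which lies in $[0,2L]$, and let $\delta=\langle Y\rangle_{\pi_1}-\langle Y\rangle_{\pi_0}$. For $j\in B$ we have $q_j^0\le q_j^1/2$, so $\mu(q_j^1-q_j^0)\ge b_{ij}/2$. Since $a_{ij}b_{ij}/(a_{ij}+b_{ij})\ge v_{ij}/2$,
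\begin{equation}
\mu\delta\ge\frac14\sum_BJ_{ij}v_{ij}.
\label{eq:delta}
\end{equation}
Let $\rho_s\propto\pi_0e^{sY}$. Since $\phi-Y$ is nondecreasing, (F2) for $\rho_1$ gives $\langle Y\rangle_{\pi_1}\ge\langle Y\rangle_{\rho_1}$. Also $\rho_s\ge e^{-2Ls}\pi_0$ pointwise. Hence
\[
\delta\ge\int_0^1\Var_{\rho_s}Y\,ds\ge\Var_{\pi_0}Y\int_0^1e^{-2Ls}ds\ge\frac{\Var_{\pi_0}Y}{1+2L}.
\]
Tilting $\pi_1$ by $e^{-sY}$ gives the same bound for $\Var_{\pi_1}Y$. Center $Y$ at the midpoint of its two means and apply Cauchy--Schwarz:
\[
\delta^2\le\chi\Big(\Var_{\pi_0}Y+\Var_{\pi_1}Y+\frac{\delta^2}2\Big)\le\chi\,\delta\,(2+5L).
\]
By Eqs.~[\ref{eq:Ii}] and [\ref{eq:delta}], $\sum_BJ_{ij}^2v_{ij}\le16\Lambda(2+5L)I_i$. This proves \Eq{eq:star} and completes Theorem~\ref{thm:structure}. \qed

\subsection*{Bounding the Remaining Entropy}

We return to the data $P$ with means $\mu_i$ and an unfrustrated competitor $R$. Relabeling states changes neither the greedy algorithm, nor the information, nor $p$. We may therefore assume that $R$ has nonnegative interactions, supported on a network $G^*$.

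For any $Q$ with means $\mu_i$, write $a_{ij}(Q)=\min(\mu_i,\mu_j)-\langle x_ix_j\rangle_Q$. For $u\ge0$, define
\[
\sigma(u)=\max\big\{S(Q):\ Q\text{ has means }\mu_i,\ \ a_{ij}(Q)\le u_{ij}\text{ on }G^*\big\}.
\]
The distribution of $x_i=\one[V\le\mu_i]$ is always feasible. The function $\sigma$ is nondecreasing and concave, and it is upper semicontinuous by compactness.

Put $u^0_{ij}=a_{ij}(P)$, $S^*=\sigma(u^0)$ and $I^*=S_\ind-S^*\ge0$. Any $Q$ feasible for $u^0$ has $S(Q)\le-\langle\log R\rangle_Q\le-\langle\log R\rangle_P$. Therefore
\begin{equation}
\mathcal I(R)\le I^*.
\label{eq:Istar}
\end{equation}

If all $u_{ij}>0$, some feasible distribution is strictly positive, and hence so is the maximizer. By the Karush--Kuhn--Tucker conditions, the maximizer is an Ising model on $G^*$ with $J\ge0$, and $a_{ij}=u_{ij}$ whenever $J_{ij}>0$ (compare \cite{luz}). Gibbs' inequality then gives $\sigma(u')\le\sigma(u)+\sum J_{ij}(u'_{ij}-u_{ij})$ for all $u'\ge0$.

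Take any strictly positive $u^1\ge u^0$, and let $u^s=(1-s)u^0+su^1$. For $s>0$, let $R^s$ be the maximizer for $u^s$, with interactions $J^s$. The function $s\mapsto\sigma(u^s)$ is concave and continuous on $[0,1]$, and the last inequality identifies its derivative almost everywhere. So
\begin{equation}
\sigma(u^1)-S^*=\int_0^1\sum_{(ij)\in G^*}J^s_{ij}\,(u^1_{ij}-u^0_{ij})\,ds .
\label{eq:path}
\end{equation}

\begin{lemma}\label{lem:gap}
Let $Q$ be any distribution with means $\mu_i\in[p,1-p]$ and finite scores $g_{ij}$, as in \Eq{eq:score}. Then
\begin{equation}
S(Q)-S^*\le CL\Big(I^*\sum_{(ij)\in G^*}g_{ij}\Big)^{1/2}.
\label{eq:gap1}
\end{equation}
If $0<g\le1$ and all $g_{ij}\le g$, then also
\begin{equation}
S(Q)-S^*\le CN\sqrt g\,\log^2(2/g).
\label{eq:gap2}
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_{ij}\le2g_{ij}$ be the divergence $\chi$ between $P_{ij}$ and $Q_{ij}$. We prove \Eq{eq:gap1} with $\chi_{ij}$ in place of $g_{ij}$. Both sides are then continuous in $Q$, so by mixing with $P_\ind$ we may assume $Q>0$.

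Take $u^1_{ij}=\max(a_{ij}(P),a_{ij}(Q))$, so that $S(Q)\le\sigma(u^1)$, and let $t_{ij}=u^1_{ij}-u^0_{ij}$. If $J^s_{ij}t_{ij}>0$, the pair marginal of $R^s$ is $(1-s)P_{ij}+sQ_{ij}$, and the four entries of $Q_{ij}-P_{ij}$ are $\pm t_{ij}$. The smallest entry $v^s_{ij}$ of this marginal therefore satisfies
\[
t_{ij}^2/v^s_{ij}\le\chi_{ij}/\min(s,1-s).
\]
Moreover $\TC(R^s)=S_\ind-\sigma(u^s)\le I^*$. By Cauchy--Schwarz and \Eq{eq:square}, the integrand in \Eq{eq:path} is at most
\[
CL\Big(\frac{I^*\sum_{G^*}\chi_{ij}}{\min(s,1-s)}\Big)^{1/2}.
\]
Integrating gives \Eq{eq:gap1}.

For \Eq{eq:gap2}, take $u^1_{ij}=\big(\sqrt{a_{ij}(P)}+\sqrt g\big)^2$. By \Eq{eq:div}, $Q$ is feasible for $u^1$. We have $u^s_{ij}\ge su^1_{ij}\ge sg$, and
\[
u^1_{ij}-u^0_{ij}\le2\sqrt{g\,u^1_{ij}}\le2\sqrt{g\,u^s_{ij}/s}.
\]
Whenever $J^s_{ij}>0$, we have $a_{ij}(R^s)=u^s_{ij}\in[sg,1/4]$. Summing \Eq{eq:rare} over dyadic values of $\tau$ gives $\sum J^s_{ij}\sqrt{u^s_{ij}}\le CN\log^2(2/(sg))$. The integrand in \Eq{eq:path} is thus at most $CN\sqrt{g/s}\,\log^2(2/(sg))$, and integrating gives \Eq{eq:gap2}.
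\end{proof}

\subsection*{Analysis of the Greedy Algorithm}

Any distribution $Q'$ that meets the constraints of $G$ satisfies $\KL(Q'\|P_G)=S_G-S(Q')$ \cite{csiszar}. Let $G'$ be $G$ with the pair $(ij)$ added. Then
\[
S_G-S_{G'}=\KL(P_{G'}\|P_G)\ge\KL\big(P_{ij}\|(P_G)_{ij}\big).
\]
In particular, all scores are finite. Let $\Delta_m=S_{G_m}-S^*=I^*-I_{G_m}$, and let $g_m$ be the largest score for $Q=P_{G_m}$. Under either selection rule,
\begin{equation}
\Delta_{m+1}\le\Delta_m-g_m .
\end{equation}
We use the usual recurrence for greedy convex optimization \cite{shalev}: if $g_m\ge\Delta_m^2/K$ and $\Delta_{m+1}>0$, then $1/\Delta_{m+1}\ge1/\Delta_m+1/K$.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
By \Eq{eq:Istar}, it suffices to prove the bound with $I^*$ in place of $\mathcal I(R)$. We may assume $\Delta_m>0$. At every earlier step, \Eq{eq:gap1} allows us to take $K=CL^2MI^*$. Since $\Delta_0=I^*$,
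\[
\frac1{\Delta_m}\ge\frac1{I^*}+\frac m{CL^2MI^*}.
\]
This rearranges to $I_{G_m}\ge I^*m/(m+CL^2M)$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:compress}]
Suppose $\Delta_m>\varepsilon N$, and consider a step $k<m$. By \Eq{eq:gap2}, $g_k>0$. If $g_k\le1$, then
\[
\varepsilon<\Delta_k/N\le C\sqrt{g_k}\,\log^2(2/g_k)\le Cg_k^{1/4}.
\]
So $\log(2/g_k)\le C\log(2/\varepsilon)$, and therefore $g_k\ge\Delta_k^2/K$ with $K=CN^2\log^4(2/\varepsilon)$. The same holds if $g_k>1$, because $\Delta_k\le N\log2$. The recurrence gives $\Delta_m\le K/m$, so $m<K/(\varepsilon N)$. For all larger $m$ we have $\Delta_m\le\varepsilon N$, and \Eq{eq:Istar} finishes the proof.
\end{proof}

\subsection*{Examples}

We use spins $s_i=2x_i-1$. Let $A$ be a symmetric matrix with zero diagonal and operator norm $\|A\|\le1/2$. Let $P^A$ be the distribution of the signs of a centered Gaussian vector with covariance $\mathbb I+A$. Its spins are unbiased, and $\langle s_is_j\rangle=(2/\pi)\arcsin A_{ij}$. This has the sign of $A_{ij}$ and magnitude at least $|A_{ij}|/2$.

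Suppose the data are $P^A$, and let $X$ be another such matrix that agrees with $A$ on $G$. Then $P^X$ meets the constraints of $G$. By data processing and the bound $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
\begin{equation}
I_G\le\KL(P^X\|P_\ind)\le-\tfrac12\log\det(\mathbb I+X)\le\sum_{(ij)}X_{ij}^2 .
\label{eq:gauss}
\end{equation}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:compress}]
Divide the neurons into blocks of size $n$. Let $A_{ij}=1/(2n)$ for distinct neurons in the same block, and zero otherwise. Keeping only the entries on $G$ gives a matrix $X$ with $\|X\|\le1/2$. So \Eq{eq:gauss} gives $I_G\le|G|/(4n^2)$.

Let $R$ have independent blocks, each proportional to $\exp(\kappa\sum_{(ij)}s_is_j)$ with $\kappa=1/(16n)$. For uniform spins, Gaussian linearization of the square and $\cosh y\le e^{y^2/2}$ give
\[
\log\big\langle e^{\kappa\sum_{(ij)}s_is_j}\big\rangle\le-\frac{\kappa n}2-\frac12\log(1-\kappa n)\le\frac{(\kappa n)^2}2=\frac1{512}.
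\]
Under the data, the average of $\kappa\sum_{(ij)}s_is_j$ in one block is at least $\kappa\binom n2/(4n)\ge1/256$. Hence $\mathcal I(R)\ge N/(512n)=2\varepsilon N$. A network with $I_G\ge\varepsilon N$ needs $|G|\ge4n^2\varepsilon N=2^{-18}N/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frustration}]
(a) Let $\delta=1/(4\sqrt m)$. Take two unbiased hubs $s_1,s_2$ that disagree with probability $\delta$. Given the hubs, take $n$ independent leaves with means $(s_1-s_2)/4$. Add $m$ independent decoy pairs, each unbiased with correlation $\delta$.

A leaf has conditional distribution proportional to $\exp(\kappa s_i(s_1-s_2))$ with $\tanh2\kappa=1/2$, and its normalization depends only on $s_1s_2$. So the hubs and leaves form an Ising model on $n$ triangles that share one edge. Let $R$ be this model, with all decoys independent and uniform. Then
\[
\mathcal I(R)\ge n\delta\big(\log2-\eta(1/4)\big)\ge n\delta/8 .
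\]

While the greedy network is a matching, every unused pair joins two of its components. Both the entropy drop and the score of such a pair equal its mutual information, which increases with the magnitude of its correlation. These magnitudes are $1-2\delta$ for the hubs, $\delta$ for the decoy pairs, and at most $\delta/2$ for all other pairs. The algorithm therefore selects the hubs and then $m-1$ decoy pairs, and $I_{G_m}\le\log2+m\delta^2<1$.

(b) Let $\mathsf H$ be an $n\times n$ Hadamard matrix, and divide the spins into halves $s$ and $s'$. Let $A$ equal $\mathsf H/(8\sqrt n)$ between the halves and zero within them, so $\|A\|=1/8$. Take the data $P^A$ and the model
\[
R\propto\exp\Big(\frac{s^{\mathsf T}\mathsf Hs'}{16\sqrt n}\Big).
\]
Under the data, the exponent has average at least $n/256$. Since $|\mathsf Hs'|^2=n^2$ and $\cosh y\le e^{y^2/2}$, the uniform average of its exponential is at most $e^{n/512}$. Hence $\mathcal I(R)\ge n/512$.

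Given $G$, call a neuron heavy if its degree exceeds $\sqrt n$, and light otherwise. At most $2|G|/\sqrt n$ neurons are heavy. Obtain $X$ from $A$ by deleting the entries between light neurons that are not joined in $G$. This subtracts a principal submatrix of $A$ and adds back a symmetric matrix with absolute row sums at most $1/8$, so $\|X\|\le3/8$. By \Eq{eq:gauss},
\[
I_G\le\frac{|G|+n\cdot2|G|/\sqrt n}{64n}\le\frac{|G|}{16\sqrt n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{jaynes} E. T. Jaynes, Information theory and statistical mechanics, Phys. Rev. \textbf{106}, 620 (1957).
\bibitem{schneidman} E. Schneidman, M. J. Berry, R. Segev, and W. Bialek, Weak pairwise correlations imply strongly correlated network states in a neural population, Nature \textbf{440}, 1007 (2006).
\bibitem{zhu} S. C. Zhu, Y. N. Wu, and D. Mumford, Minimax entropy principle and its application to texture modeling, Neural Comput. \textbf{9}, 1627 (1997).
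\bibitem{chowliu} C. K. Chow and C. N. Liu, Approximating discrete probability distributions with dependence trees, IEEE Trans. Inf. Theory \textbf{14}, 462 (1968).
\bibitem{lynn} C. W. Lynn, Q. Yu, R. Pang, W. Bialek, and S. E. Palmer, Exactly solvable statistical physics models for large neuronal populations, arXiv:2310.10860 (2023).
\bibitem{carcamo} D. P. Carcamo and C. W. Lynn, Statistical physics of large-scale neural activity with loops, arXiv:2412.18115 (2024).
\bibitem{srebro} N. Srebro, Maximum likelihood bounded tree-width Markov networks, in Proc. UAI (2001), arXiv:1301.2311.
\bibitem{karger} D. Karger and N. Srebro, Learning Markov networks: maximum bounded tree-width graphs, in Proc. SODA (2001).
\bibitem{dellapietra} S. Della Pietra, V. Della Pietra, and J. Lafferty, Inducing features of random fields, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{19}, 380 (1997).
\bibitem{review} D. P. Carcamo, N. J. Weaver, P. D. Dixit, and C. W. Lynn, Minimax entropy: The statistical physics of optimal models, arXiv:2505.01607 (2025).
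\bibitem{dudik} M. Dud\'ik, S. J. Phillips, and R. E. Schapire, Performance guarantees for regularized maximum entropy density estimation, in Proc. COLT (2004).
\bibitem{shalev} S. Shalev-Shwartz, N. Srebro, and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. \textbf{20}, 2807 (2010).
\bibitem{elenberg} E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban, Restricted strong convexity implies weak submodularity, Ann. Statist. \textbf{46}, 3539 (2018).
\bibitem{bresler} G. Bresler, Efficiently learning Ising models on arbitrary graphs, in Proc. STOC (2015).
\bibitem{bss} J. Batson, D. A. Spielman, and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. \textbf{41}, 1704 (2012).
\bibitem{feng} W. Feng, H. Guo, and Y. Zhang, An $\widetilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models, arXiv:2609.26197 (2026).
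\bibitem{kw} D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Math. \textbf{41}, 167 (1982).
\bibitem{ruozzi} N. Ruozzi, The Bethe partition function of log-supermodular graphical models, in Proc. NIPS (2012).
\bibitem{ad} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, Z. Wahrsch. Verw. Gebiete \textbf{43}, 183 (1978).
\bibitem{karlin} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I, J. Multivariate Anal. \textbf{10}, 467 (1980).
\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Correlation inequalities on some partially ordered sets, Commun. Math. Phys. \textbf{22}, 89 (1971).
\bibitem{lovasz} L. Lov\'asz, Submodular functions and convexity, in \emph{Mathematical Programming: The State of the Art} (Springer, 1983), p. 235.
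\bibitem{grst} N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali, Transport proofs of some discrete variants of the Pr\'ekopa--Leindler inequality, Ann. Sc. Norm. Super. Pisa Cl. Sci. \textbf{22} (2021).
\bibitem{sion} M. Sion, On general minimax theorems, Pacific J. Math. \textbf{8}, 171 (1958).
\bibitem{luz} S. Lauritzen, C. Uhler, and P. Zwiernik, Total positivity in exponential families with application to binary variables, Ann. Statist. \textbf{49}, 1436 (2021).
\bibitem{csiszar} I. Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, Ann. Probab. \textbf{3}, 146 (1975).
\end{thebibliography}

\end{document}
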